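\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\qedbox}{\hfill$\square$}

\begin{document}

\noindent{\large A Short Proof that Joint Structural Nested Models Do Not
Require Rank Preservation}

\bigskip\noindent Running Head: Joint Structural Nested Models
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip\noindent\textbf{Abstract:} Imagine two men with identical medical
records. Must an analyst assume that they would also have fared alike had
neither been allowed to gain weight? Robins (2008) showed that this assumption
is unnecessary for g-estimation of a joint structural nested model, even under
confounding by preclinical disease. His main theorem says that two variables
computed from the observed data reproduce the law of a counterfactual failure
time and the regression of a counterfactual utility on that time. His proof
uses conditional densities, Bayes' rule and two changes of variables. It also
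cites an earlier theorem for the failure time and omits the argument for
uniqueness. I prove all three assertions (law, regression and uniqueness) from
one elementary identity, with no use of densities, inverses or monotonicity. I
then derive the validity of g-estimation for a time-varying exposure. The proof
also shows that the hypothesis of Robins' extension to censored data has to be
reversed.

\section{Introduction}

Imagine two men whose medical records agree in every entry from age 18 onward.
Now imagine that both had been placed on a diet that prevented any gain in
weight. Would they have fallen ill on the same day, and lived equally long and
equally well? A locally rank preserving model says that they would. Since this
is not credible, one wants to know that an analysis motivated by such a model
remains valid without it.

Robins [1] faced this question when estimating the effect of weight gain in the
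presence of undiagnosed disease. He combined a structural nested failure time
model (SNFTM) for the time to death or diagnosis with a structural nested mean
model (SNMM) for a utility, given the counterfactual value of that time. His
main theorem, Theorem A2, allows the joint model to be used without rank
preservation. It underlies the conclusion of his Section 3.2.3, that the
g-estimators are consistent and asymptotically normal (CAN). All my references
are to the arXiv version of [1], and I write R22, for example, for its equation
(22).

The corresponding results for each model separately are older. For means they
are due to Robins [2]. For distributions and failure times, see Robins and
Wasserman [3], Lok et al.\ [4] and, in continuous time, Lok [5]. Vansteelandt
and Joffe [6] review the subject, including models for the joint law of several
outcomes. Joffe et al.\ [7] study comparability assumptions that hold on only
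part of the data.

The only proof of the joint theorem known to me is the one in [1]. It first
quotes the failure time result (Theorem A1). It then proves that two
conditional densities of next month's data agree, by Bayes' rule and two
changes of variables involving the derivative of an inverse quantile--quantile
function. A chain of eight equalities completes the induction step. Uniqueness
is left to the references.

I keep the backward induction of [1--4]. What is new is that the law and the
regression are carried through it together, as a single relation that is
preserved by arbitrary measurable maps. The density lemma is then unnecessary,
and Theorem A1 and uniqueness come from the same line that proves Theorem A2.

Section 2 describes the setting and the idea. Section 3.1 contains the main
theorem and its entire proof. Section 3.2 derives the result on estimation,
whose derivation is written out in [1] for a single exposure time, and Section
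3.3 explains which exposure model it requires. Section 4 treats censoring, and
Section 5 treats subgroups and other diets. Appendix 1 gives the standard
large-sample argument. Appendix 2 shows by example that the two changes I make
to secondary hypotheses of [1] are needed. The separate results of [1] on
latent periods and optimal regimes are not considered.

\section{The Setting}

\subsection{The Data}

In month $m=0,\dots,K$ we record covariates $L(m)$, which include body mass
index (BMI), and then an exposure $A(m)\ge0$. The exposure is the amount, if
any, by which BMI at $m+1$ exceeds its previous maximum. With overbars denoting
histories, put
\[
H_m^-=(\overline L(m),\overline A(m-1)),\qquad H_m=(H_m^-,A(m)),\qquad
H_{K+1}=(\overline L(K+1),\overline A(K)).
\]
Thus $H_m$ is a function of $H_{m+1}$. We also observe a utility $Y$ and the
time $X$ to death or diagnosis of chronic disease, whichever is first.

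Let $(X_m,Y_m)$ be the values of $(X,Y)$ had exposure been as observed before
$m$ and zero from $m$ on, so that $(X_{K+1},Y_{K+1})=(X,Y)$. Let $\Xi(m)$
indicate that BMI at $m+1$ is at least its previous maximum. It is a function
of $H_{m+1}$, and as in [1],
\begin{equation}\label{basic}
A(m)>0\Rightarrow\Xi(m)=1,\qquad
A(m)=0\Rightarrow(X_m,Y_m)=(X_{m+1},Y_{m+1}).
\end{equation}
Throughout, $Y_m$ and $A(m)$ are integrable, all functions are measurable, and
$\sim$ denotes equality in law.

\subsection{Confounding by Preclinical Disease}

Let $U(m)$ be the unmeasured indicator that, at or before $m$, the subject has
had a disease advanced enough to affect his weight. The following assumptions
of [1] are needed for estimation, but not for the main theorem.

\medskip\noindent\textbf{Realistic Comparability (RC):} $A(m)$ and $(X_m,Y_m)$
are independent given $H_m^-$, $\Xi(m)=1$ and $U(m)=0$.

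\medskip\noindent\textbf{Clinical Detection (CD):} For a known $\zeta$,
$X_m>m+\zeta$ implies $U(m)=0$.

\subsection{A Simplified Description of the Proof}

Starting from $(X,Y)$, the joint model removes the effect of exposure one month
at a time. Each step discards some history, transforms the failure time, and
subtracts from the utility a function of history and failure time.

Consider two populations that agree in two respects. Every subgroup defined by
history and failure time has the same relative size in both, and it has the
same mean utility in both. Apply one step to each population. They still agree,
because a subgroup defined after the step was already a subgroup before it, and
the same average amount has been subtracted. So it makes no difference whether
a step is applied to the variables computed so far or to the true
counterfactuals. On the true counterfactuals the step gives the right answer by
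definition.

\section{G-estimation without Rank Preservation}

\subsection{The Joint Model and the Main Theorem}

Let $x_m^\dagger(\cdot,h)=F^{-1}_{X_m|H_m=h}\circ F_{X_{m+1}|H_m=h}$ be the
conditional quantile--quantile function. It is taken to be the identity for
histories with $X\le m$, where $X_m=X_{m+1}=X$. Put
$X_m^*=x_m^\dagger(X_{m+1},H_m)$. For the continuous failure times of [1], the
probability integral transform gives
\begin{equation}\label{step}
(H_m,X_m^*)\sim(H_m,X_m),\qquad m=0,\dots,K.
\end{equation}
I use no other property of $x_m^\dagger$. So, more generally, let
$X_m^*=x_m(X_{m+1},H_{m+1})$ for any functions $x_m$ such that (\ref{step})
holds. Define
\begin{equation}\label{blip}
\gamma_m^\dagger(h,x)=E[Y_{m+1}\mid H_m=h,X_m^*=x]-E[Y_m\mid H_m=h,X_m=x].
\end{equation}
Equalities between functions of $(h,x)$ are meant almost everywhere under the
common law in (\ref{step}). Given any functions $\gamma_m$, set
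$(X_{K+1}^\dagger,Y_{K+1}^\dagger)=(X,Y)$ and
\begin{equation}\label{rec}
X_m^\dagger=x_m(X_{m+1}^\dagger,H_{m+1}),\qquad
Y_m^\dagger=Y_{m+1}^\dagger-\gamma_m(H_m,X_m^\dagger).
\end{equation}

\medskip\noindent\textbf{Theorem 1:} \emph{Assume (\ref{step}).}

(a) \emph{$(H_m,X_m^\dagger)\sim(H_m,X_m)$ for all $m$.}

(b) \emph{The $Y_m^\dagger$ are integrable and satisfy
\begin{equation}\label{main}
E[Y_m^\dagger\mid H_m=h,X_m^\dagger=x]=E[Y_m\mid H_m=h,X_m=x]
\end{equation}
for all $m$ if and only if $\gamma_m=\gamma_m^\dagger$ for all $m$.}

\medskip With $x_m=x_m^\dagger$, part (a) is Theorem A1 of [1]. The ``if'' in
(b) is Theorem A2, and the ``only if'' is its uniqueness assertion.

\medskip\noindent\textbf{Proof of Theorem 1:} Write $(V;Z)\simeq(V';Z')$ if $Z$
and $Z'$ are integrable and, for every measurable set $B$,
\begin{equation}\label{rel}
\Pr(V\in B)=\Pr(V'\in B),\qquad E[Z\,I(V\in B)]=E[Z'I(V'\in B)].
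\end{equation}
This is an equivalence relation. By the definition of conditional expectation,
it says that $V\sim V'$ and $E[Z\mid V=v]=E[Z'\mid V'=v]$ almost everywhere. It
implies
\begin{equation}\label{map}
\bigl(f(V);\,Z-g(V)\bigr)\simeq\bigl(f(V');\,Z'-g(V')\bigr)
\end{equation}
for any $f$, and any $g$ integrable under the common law of $V$ and $V'$. To
see this, use (\ref{rel}) with $f^{-1}B$ in place of $B$, and note that
$g(V)I(f(V)\in B)\sim g(V')I(f(V')\in B)$.

Let $S_m$ be the statement
$(H_m,X_m^\dagger;Y_m^\dagger)\simeq(H_m,X_m;Y_m)$. I claim that
\begin{equation}\label{claim}
\text{if $S_{m+1}$ holds, then}\quad
S_m\iff\gamma_m=\gamma_m^\dagger .
\end{equation}
Take $f(h_{m+1},x)=(h_m,x_m(x,h_{m+1}))$ and $g=\gamma_m\circ f$. Either side
of the equivalence makes $g$ integrable. Indeed, under $S_m$ the variable
$\gamma_m(H_m,X_m^\dagger)=Y_{m+1}^\dagger-Y_m^\dagger$ is integrable, while
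$\gamma_m^\dagger(H_m,X_m^*)$ is integrable by (\ref{step}) and (\ref{blip}).
Applying (\ref{map}) to $S_{m+1}$ gives
\[
(H_m,X_m^\dagger;\,Y_m^\dagger)\simeq
\bigl(H_m,X_m^*;\,Y_{m+1}-\gamma_m(H_m,X_m^*)\bigr).
\]
By (\ref{step}) and (\ref{blip}), the right side is $\simeq(H_m,X_m;Y_m)$
exactly when $\gamma_m=\gamma_m^\dagger$. This proves (\ref{claim}).

$S_{K+1}$ is trivial. So if $\gamma_m=\gamma_m^\dagger$ for all $m$, every
$S_m$ holds. This gives the ``if'' in (b), and also (a), which does not involve
the $\gamma_m$. Conversely, (a) and (\ref{main}) say that every $S_m$ holds,
and then (\ref{claim}) gives $\gamma_m=\gamma_m^\dagger$. \qedbox

\subsection{Estimation of $E[Y_0]$}

A joint SNFTM and SNMM consists of known functions $x_m(x,H_m;\psi)$ and
$\gamma_m(H_m,x;\beta)$, which equal $x$ and $0$ respectively when $A(m)=0$.
Used in (\ref{rec}), they yield observable variables $X_m(\psi)$ and
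$Y_m(\beta,\psi)$. The model is correct if at some $(\psi^*,\beta^*)$ these
functions are $x_m^\dagger$ and $\gamma_m^\dagger$. Theorem 1 then gives
\begin{equation}\label{model}
\bigl(H_m,X_m(\psi^*);\,Y_m(\beta^*,\psi^*)\bigr)\simeq(H_m,X_m;Y_m),
\qquad m=0,\dots,K+1.
\end{equation}
Section 3.2.3 of [1] takes (\ref{model}) itself as the definition of a correct
model, as Assumptions (i) and (ii). I use only (\ref{model}), so both
definitions are covered.

We also need the exposure model
\begin{equation}\label{exposure}
E[A(m)\mid H_m^-,\Xi(m)=1,U(m)=0]=\alpha^{*T}W(m),
\end{equation}
where $W(m)$ is a known vector function of $H_m^-$. Choose vector functions
$Q_m^{**}(\psi)$ and $Q_m^*(\psi)$ of $(H_m^-,X_m(\psi))$, with the dimensions
of $\psi$ and $\beta$. For $\theta=(\alpha,\psi,\beta,\mu)$, let $G(\theta)$ be
the vector formed from
\begin{equation}\label{score}
\sum_{m=0}^K\Xi(m)\,I\{X_m(\psi)>m+\zeta\}\,\{A(m)-\alpha^TW(m)\}
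\begin{pmatrix}W(m)\\ Q_m^{**}(\psi)\\ Q_m^*(\psi)Y_m(\beta,\psi)\end{pmatrix}
\end{equation}
and the further coordinate $Y_0(\beta,\psi)-\mu$. The g-estimator
$\widetilde\theta$ of [1] sets the sample mean of $G(\theta)$ to zero. The first
block fits $\alpha$ by least squares on the retained person-months. The next
two are the numerators of the score tests for $\psi$ and $\beta$. The last
coordinate makes $\widetilde\mu$ the sample mean of
$Y_0(\widetilde\beta,\widetilde\psi)$.

\medskip\noindent\textbf{Theorem 2:} \emph{Assume RC, CD, (\ref{model}) and
(\ref{exposure}), and put $\theta^*=(\alpha^*,\psi^*,\beta^*,E[Y_0])$. If the
terms of (\ref{score}) are integrable at $\theta^*$, then $E[G(\theta^*)]=0$.
Under the identification and regularity conditions of Appendix 1,
$\widetilde\theta$ is CAN for $\theta^*$.}

\medskip\noindent\textbf{Proof:} The last coordinate has mean zero by
(\ref{model}) at $m=0$. For the others, fix $m$ and write $X'=X_m(\psi^*)$,
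$Y'=Y_m(\beta^*,\psi^*)$, $V=(H_m,\Xi(m),X_m)$ and $V'=(H_m,\Xi(m),X')$.

\emph{Step 1: $(V';Y')\simeq(V;Y_m)$.} This needs an argument because $\Xi(m)$
is not a function of $H_m$. Check (\ref{rel}) separately on $A(m)>0$ and on
$A(m)=0$. On the first event $\Xi(m)=1$, so (\ref{model}) at $m$ applies. On
the second, both the counterfactuals and the computed variables equal their
values at $m+1$. Since $(H_m,\Xi(m))$ is a function of $H_{m+1}$,
(\ref{model}) at $m+1$ applies.

\emph{Step 2: the counterfactuals.} Let $R=\{\Xi(m)=1,X_m>m+\zeta\}$. By CD,
$R$ is the part of $\{\Xi(m)=1,U(m)=0\}$ on which $X_m>m+\zeta$. Hence, by RC,
the law of $A(m)$ given $H_m^-,X_m,Y_m$ and $R$ is its law given $H_m^-$,
$\Xi(m)=1$ and $U(m)=0$. It follows that, for some function $r$,
\begin{equation}\label{two}
E[Y_m\mid V]=r(H_m^-,X_m)\ \text{on }R,\qquad
E[A(m)\mid H_m^-,X_m,R]=\alpha^{*T}W(m).
\end{equation}

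\emph{Step 3: the computed variables.} The statements in (\ref{two}) involve
only the law of $V$ and the regression of $Y_m$ on $V$. By Step 1 they
therefore hold for $V'$, $X'$, $Y'$ and $R'=\{\Xi(m)=1,X'>m+\zeta\}$. Put
$\varepsilon=A(m)-\alpha^{*T}W(m)$. At $\theta^*$, each coordinate of the $m$th
term of (\ref{score}) has the form $I(R')\varepsilon(a+bY')$, where $a$ and $b$
are functions of $(H_m^-,X')$. Then
\[
E[I(R')\,\varepsilon\,(a+bY')]
=E[I(R')\,\varepsilon\,\{a+b\,r(H_m^-,X')\}]=0,
\]
where the first equality conditions on $V'$ and the second on $H_m^-$, $X'$ and
$R'$. Thus $E[G(\theta^*)]=0$. Appendix 1 deduces that $\widetilde\theta$ is
CAN. \qedbox

\medskip\noindent\textbf{Remark:} Section 3.2.4 of [1] points out that $R'$,
unlike $R$, may contain subjects with preclinical disease. This does no harm
because $U(m)$ does not appear in (\ref{two}).

\subsection{Which Exposure Model Must Be Correct?}

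Model (\ref{exposure}) concerns subjects free of preclinical disease. It is the
model fitted in R19--R20. When the hypotheses are later listed in [1], the
exposure model is written as R22, without the restriction to $U(m)=0$. The
restriction matters. In the first example of Appendix 2, R22 is correct and the
g-estimator is inconsistent. Theorem 1 is unaffected, since it involves no
exposure model.

\section{Censoring}

When $X$ is censored, [1] lets the SNMM condition on a coarsening of the
failure time. Given functions $c_m(x,H_m)$, $m=0,\dots,K+1$, let $C_m$, $C_m^*$
and $C_m^\dagger$ be their values at $x=X_m$, $X_m^*$ and $X_m^\dagger$, the
last two formed with $x_m^\dagger$.

\medskip\noindent\textbf{Theorem 3:} \emph{Suppose that, for $m=0,\dots,K$ and
some functions $d_m$,
\begin{equation}\label{nest}
c_m\bigl(x_m^\dagger(x,H_m),H_m\bigr)
=d_m\bigl(c_{m+1}(x,H_{m+1}),H_{m+1}\bigr)\quad\text{for all }x.
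\end{equation}
Then Theorem 1 holds with $C_m,C_m^*,C_m^\dagger$ in place of
$X_m,X_m^*,X_m^\dagger$, both in its conclusions and in the definitions of
$\gamma_m^\dagger$ and $Y_m^\dagger$.}

\medskip\noindent\textbf{Proof:} By (\ref{nest}),
$C_m^*=d_m(C_{m+1},H_{m+1})$ and $C_m^\dagger=d_m(C_{m+1}^\dagger,H_{m+1})$. By
(\ref{step}), $(H_m,C_m^*)\sim(H_m,C_m)$. Apply Theorem 1 to the $C_m$, with
$d_m$ as $x_m$. \qedbox

\medskip Condition (\ref{nest}) requires that the coarsening at $m$ be
computable from the one at $m+1$. Theorem A3 of [1] assumes the reverse (R67),
and the second example of Appendix 2 shows that it is false in that form.

Artificial censoring [1,\,8] can be arranged to satisfy (\ref{nest}). Let
$x_m(x,h;\psi)$ be nondecreasing in $x$. In place of the sample-based cutoffs
of [1], take
\[
\kappa_{K+1}=K+1,\qquad \kappa_m=\inf_h x_m(\kappa_{m+1},h;\psi),\qquad
c_m(x)=\min(x,\kappa_m).
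\]
Then $c_m(x_m(x,h;\psi))=c_m(x_m(c_{m+1}(x),h;\psi))$, because both sides equal
$\kappa_m$ when $x\ge\kappa_{m+1}$. So $C_m(\psi)=c_m(X_m(\psi))$ can be
computed from the history and $\min(X,K+1)$, and (\ref{nest}) holds at
$\psi^*$.

Given a correct SNFTM and a correct SNMM for $Y_m$ given $C_m$, Theorem 2 now
holds with $C_m(\psi)$ in place of $X_m(\psi)$. Indeed, Theorem 3 supplies
(\ref{model}). RC and CD pass to $C_m$, which is a function of $X_m$ not
exceeding it. The only change in the proof is in Step 1. On $A(m)=0$ we now
have $C_m=c_m(C_{m+1})$ and $C_m(\psi^*)=c_m(C_{m+1}(\psi^*))$, so
(\ref{model}) at $m+1$ still applies.

\section{Confounded Subgroups and Other Dietary Regimes}

Suppose, as in Section 3.3 of [1], that RC and (\ref{exposure}) hold only
outside a subgroup determined by $H_m^-$. Multiply the $m$th term of
(\ref{score}) by the indicator of being outside that subgroup. The proof of
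Theorem 2 applies after $R$ and $R'$ are intersected with the same event.

For a regime that allows a gain of $g_m(H_m^-)$ in month $m$, as in Section 5
of [1], use the counterfactuals of that regime and the corresponding
assumptions. Replace the current exposure $A(m)$ by the excess
$\{A(m)-g_m(H_m^-)\}_+$, leave $H_m^-$ unchanged, and let $\Xi(m)$ indicate
that BMI reaches the allowed limit. Then $(H_m,\Xi(m))$ is still a function of
$H_{m+1}$, and (\ref{basic}) still holds. The proofs used no other feature of
the diet, so Theorems 1--3 apply.

\section{Appendix 1: Consistency and Asymptotic Normality}

Regularity conditions are left implicit in [1]. The following standard ones
allow for the indicator in (\ref{score}). Let $\mathbb P_n$ denote the mean over
$n$ independent, identically distributed subjects, and let
$M(\theta)=E[G(\theta)]$.

\begin{enumerate}
\item[(C1)] The parameter set is compact, with $\theta^*$ in its interior. $M$
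is continuous and has at most one zero. (This is identification by the chosen
$Q_m^*$ and $Q_m^{**}$.)
\item[(C2)] $M$ has a nonsingular derivative $D$ at $\theta^*$.
\item[(C3)] The coordinates of the $G(\theta)$ form a Donsker class, and
$E\|G(\theta)-G(\theta^*)\|^2\to0$ as $\theta\to\theta^*$.
\item[(C4)] $\mathbb P_nG(\widetilde\theta)=o_p(n^{-1/2})$.
\end{enumerate}

I use Lemma 19.24 of van der Vaart [9]. It states that if random functions
$f_n$ take values in a $P$-Donsker class and $\int(f_n-f)^2dP\to0$ in
probability for some $f\in L_2(P)$, then $\sqrt n(\mathbb P_n-P)(f_n-f)\to0$ in
probability.

By (C3), $\mathbb P_nG\to M$ uniformly in probability, so
$M(\widetilde\theta)\to0$ in probability by (C4). Since $M(\theta^*)=0$, (C1)
gives consistency. The lemma and (C4) now give
\[
\sqrt n\,M(\widetilde\theta)=-\sqrt n\,\mathbb P_nG(\theta^*)+o_p(1).
\]
By (C2), $M(\widetilde\theta)=D(\widetilde\theta-\theta^*)
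+o_p(\|\widetilde\theta-\theta^*\|)$. Hence
$\widetilde\theta-\theta^*=O_p(n^{-1/2})$, and
\[
\sqrt n(\widetilde\theta-\theta^*)=-D^{-1}\sqrt n\,\mathbb P_nG(\theta^*)+o_p(1).
\]
The right side is asymptotically normal with mean zero and variance
$D^{-1}\mathrm{Var}\{G(\theta^*)\}(D^{-1})^T$. \qedbox

\section{Appendix 2: Two Counterexamples}

\noindent\textbf{R22 cannot replace (\ref{exposure}):} Let $K=0$, $\zeta=1/2$
and $\Xi(0)=1$. Let $X=X_0$ be uniform on $(0,1)$, and let $U=I(X\le1/2)$. Let
$L\in\{0,1\}$ be a fair coin independent of $X$, and let $Y=Y_0=L$. Given
$(L,X)$, let $A$ be Bernoulli with mean $3/4$ if $L\ne U$ and $1/4$ if $L=U$.

RC and CD hold. The models $X_0(\psi)=Xe^{\psi A}$, $|\psi|\le1/2$, and
$\gamma_0=\beta A$ are correct with $\psi^*=\beta^*=0$. Both parameters are
identified. Among retained subjects, independence of $A$ and $X_0(\psi)$ given
$L$ forces $\psi=0$, by comparing upper endpoints. Mean independence of
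$L-\beta A$ from $A$ given $L$ then forces $\beta=0$. Also $E[A\mid L]=1/2$, so
R22 is correct with $W=1$.

Take $Q_0^{**}=X_0(\psi)$ and $Q_0^*=1$. Marginally $A$ is independent of $X$.
Among retained subjects, the mean of $X_0(\psi)$ is therefore $(1/2+e^\psi)/2$
when $A=1$ and $3/4$ when $A=0$. So the first two population equations give
$\psi=0$ and $\alpha=1/2$. The third becomes
\[
0=\mathrm{Cov}(A,\,L-\beta A\mid U=0)=\tfrac18-\tfrac14\beta .
\]
The unique root has $\beta=1/2$ and $\mu=1/4$, whereas $\beta^*=0$ and
$E[Y_0]=1/2$.

\medskip\noindent\textbf{R67 cannot replace (\ref{nest}):} Let $K=1$, with no
informative covariates at times 0 and 1. Let $A(0)$ and $A(1)$ be fair coins and
let $X$ be uniform on $(1,2)$, all independent. Put
\[
X_0=X_1=X,\qquad Y_0=Y_1=1,\qquad Y=1+A(1)(X-\tfrac32).
\]
Both quantile--quantile functions are the identity. Take $c_0(x)=x$ and
$c_1(x)=\min(x,1)$. Then $c_1$ is a function of $c_0$, as R67 requires. Since
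$C_1$ is constant, $\gamma_1^\dagger=E[Y-Y_1\mid H_1]=0$. Since $Y_1=Y_0=1$,
also $\gamma_0^\dagger=0$. Hence $Y_0^\dagger=Y$, and
\[
E[Y_0^\dagger\mid H_0,C_0^\dagger=x]=1+\tfrac12(x-\tfrac32),
\qquad\text{whereas}\qquad E[Y_0\mid H_0,C_0=x]=1 .
\]

\end{document}
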